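\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Two-Sided Error Bounds for Stochastic Gradient Twin Support Vector
Machines under Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic gradient twin support vector machine (SGTSVM) was designed to be
insensitive to sampling. We determine how its error depends on the sampling
sequence. For every training set and every sequence, the largest rescaled error
up to time $T$ agrees, up to constants, with the largest optimality residual
over windows of consecutive samples. This yields necessary and sufficient
conditions for convergence and for convergence at a given rate. When each class
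is read in passes, in any order, the last iterate is within $O(1/T)$ of the
exact solution. This order is optimal, whereas the general bounds for nonsmooth
incremental and shuffled methods give $O(1/\sqrt T)$. Replacing a bounded number
of draws, or moving every draw by a bounded number of places, changes the output
by $O(1/T)$. The results need no nondegeneracy assumption, and they also hold
for PEGASOS and for all convex Lipschitz losses of linear predictors. The
constants are explicit and depend on the geometry of the data. We show that some
such dependence is necessary.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A support vector machine (SVM) \cite{CV} separates two classes by one
hyperplane, while a twin support vector machine (TWSVM) \cite{TWSVM,TBSVM} fits
a hyperplane to each class. On large datasets both can be trained by subgradient
steps that read one or two samples at a time. For SVM this gives PEGASOS
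\cite{PEGASOS}. For TWSVM it gives the SGTSVM of Wang, Shao, Bai, Liu and Deng
\cite{SGTSVM}.

Let $u_t$ be the iterates of SGTSVM, $f$ the TWSVM objective, and $u^*$ its
minimizer. Theorem 3.1 of \cite{SGTSVM} asserts that $u_t$ converges surely, and
not only almost surely. It gives no rate and does not identify the limit.
Corollaries 3.1 and 3.2 of that paper state that
$f(u_T)\le f(u^*)+G_2^2+\varepsilon$ for large $T$ if the samples of each class
have been used equally often, where $G_2$ bounds the subgradients.

A toy example shows that the role of sampling is more delicate. Take two
positive samples $A$, $B$ and one negative sample, as in Section
\ref{sec:toy}. If the positive samples are drawn in the order
$AB\,A^2B^2\,A^4B^4\cdots$, then $u^*$ exactly minimizes the accumulated
objective at every time, but the iterates have no limit. Thus sure convergence
requires a hypothesis. If instead $B$ is never drawn twice in a row, the
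iterates approach $u^*$ at rate $O(1/T)$, even when the sampling frequencies
have no limit. So neither the accumulated objective nor the frequencies decide
convergence. We show that windows of consecutive samples do.

Our contributions are the following.

\noindent
(i) We bound the distance between the iterates and an arbitrary reference path
from above and below by the same window residual, for every sampling sequence
(Theorem \ref{thm:main}). This is the main result.

\noindent
(ii) We characterize the sampling sequences for which SGTSVM converges, and
those for which it converges at a given rate (Theorems \ref{thm:main} and
\ref{thm:crit}).

\noindent
(iii) For sampling in passes, we prove $\|u_T-u^*\|^2=O(1/T^2)$ and
$f(u_T)-f(u^*)=O(1/T)$ for every order (Corollary \ref{cor:rate}). Both orders
are optimal. To our knowledge, the best earlier bounds that apply are $O(1/T)$
and $\widetilde O(1/T)$, respectively.

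\noindent
(iv) We prove that the output is Lipschitz, with constant $O(1/T)$, with respect
to replacing and reordering draws (Corollary \ref{cor:ins}).

The improvement in (iii) concerns the dependence on $T$ for each fixed training
set. Our constants are exponential in the rank of the data, so dimension-free
bounds can be smaller for short runs. Uniformly over training sets, the order
$1/T$ for the squared distance cannot be improved (Section \ref{sec:sharp}).

Section 2 recalls the problem and the earlier results. Section 3 contains the
theorems and their proofs, Section 4 gives the examples, and Section 5
concludes.

\section{Related Works}

There are $m=m_1+m_2$ samples $x_i\in\R^n$. The $m_1$ positive ones are indexed
by $I_1$ and the $m_2$ negative ones by $I_2$. We write $z_i=(x_i^\top,1)^\top$,
$M=\max_i\|z_i\|$ and $u=(w^\top,b)^\top$. Norms are Euclidean, $\partial$ is
the convex subdifferential, and sums of sets are Minkowski sums.

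\subsection{TWSVM}

In the regularized form of \cite{TBSVM,SGTSVM}, the first hyperplane
$w^\top x+b=0$ is given by the minimizer $u^*$ of
\begin{equation}\label{eq:f}
f(u)=\frac12\|u\|^2+\frac{c_1}{2m_1}\sum_{i\in I_1}(z_i^\top u)^2
+\frac{c_2}{m_2}\sum_{j\in I_2}(1+z_j^\top u)_+ ,
\end{equation}
where $c_1,c_2>0$. The problem for the second hyperplane takes the same form
after exchanging the classes and replacing $u$ by $-u$. We therefore treat only
\eqref{eq:f}.

\subsection{Stochastic and Incremental Subgradient Methods}

Consider a nonsmooth strongly convex objective. With independent sampling, the
last iterate has expected squared distance $O(1/T)$ \cite{RSS} and expected
objective gap $O(\log T/T)$ \cite{SZ}. The logarithm is necessary in
dimension-free bounds \cite{HLPR}, for every predetermined step sequence that
does not depend on the horizon \cite{deFeo}. Sharp bounds in fixed dimension,
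for convex objectives and constant steps, are given in \cite{BCCP}.

For $K$ cyclic passes, Nedi\'c and Bertsekas \cite{NB} obtain squared distance
$O(1/K)$. For proximal versions of the method, Liu and Zhou obtain objective gap
$\widetilde O(1/K)$ for arbitrary orders \cite{LZ24}, and expected gap
$\widetilde O(1/(\sqrt m K))$ for random reshuffling \cite{LZ25}. Squared
distance $O(1/K^2)$ is known for smooth components \cite{GOP}, which excludes
the hinge loss.

Averages of gradient errors over windows give sufficient conditions for fast
convergence in smooth problems \cite{LMD}. Necessary and sufficient conditions
on the noise are known in stochastic approximation when the mean field is
regular at its root \cite{WCK,CWK}. At a kink, a sample has a whole set of
subgradients, and different windows may need different elements of that set.
Lemma \ref{lem:select} deals with this difficulty.

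\subsection{Perceptron Boundedness and Cumulative Perturbations}

The perceptron iterates on a finite dataset are bounded \cite{BL}; see \cite{AH}
for quantitative versions. This fact gives the $O(1/T)$ moment error of herding
\cite{GCMW}, and PEGASOS can be rewritten as a perceptron-type algorithm
\cite{PT}. Our Lemma \ref{lem:cycle} is a variant of the boundedness theorem.
Its proof uses a convex function that is constant in the normal direction near
each hyperplane, an idea from the work of Dupuis and Ishii \cite{DI} on the
Skorokhod problem.

The closest result to our upper bound is due to Sharifnassab, Tsitsiklis and
Golestani \cite{STG}. They show that the subgradient flow of one convex function
with finitely many linear pieces moves by at most a constant times the
cumulative additive perturbation. This fails for general convex functions
\cite{SG}. In our setting the function changes at every step, the losses need
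not be piecewise linear, and the bound is two-sided.

\section{SGTSVM}

We first put linear and nonlinear SGTSVM into a common form, and then analyze
that form.

\subsection{Linear Formation}

At step $t$, SGTSVM draws $i_t\in I_1$ and $j_t\in I_2$. Starting from $u_1=0$,
it sets
\begin{equation}\label{eq:sgtsvm}
u_{t+1}=u_t-\frac1t\Big(u_t+c_1(z_{i_t}^\top u_t)z_{i_t}+c_2\chi_tz_{j_t}\Big),
\end{equation}
where $\chi_t=1$ if $1+z_{j_t}^\top u_t>0$ and $\chi_t=0$ otherwise. The results
of this section allow any $\chi_t\in[0,1]$ when $1+z_{j_t}^\top u_t=0$. We
assume nothing about how the indices are drawn.

We need an explicit form of \cite[Lemma 3.1]{SGTSVM}.

\begin{lem}\label{lem:bound}
Let $G=c_2Me^{c_1M^2}$. Then $\|u^*\|\le G$, and $\|u_t\|\le G$ for all $t$.
\end{lem}

\begin{proof}
We have $\|u_2\|\le c_2M$ and, for $t\ge2$,
\[
tu_{t+1}=\Big(I-\frac{c_1z_{i_t}z_{i_t}^\top}{t-1}\Big)(t-1)u_t-c_2\chi_tz_{j_t}.
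\]
The matrix has norm at most $\max\{1,c_1M^2/(t-1)\}$. The product of all these
numbers is at most $\max_{k\ge0}(c_1M^2)^k/k!\le e^{c_1M^2}$. Unrolling the
recursion gives $\|tu_{t+1}\|\le tG$. The optimality condition for \eqref{eq:f}
gives $\|(I+Q)u^*\|\le c_2M$ with $Q$ positive semidefinite, so
$\|u^*\|\le c_2M$.
\end{proof}

Put $a_i=z_i/\|z_i\|$. For $i\in I_2$, let $\phi_i(s)=c_2(1+\|z_i\|s)_+$. For
$i\in I_1$, let $\phi_i(s)=c_1\|z_i\|^2s^2/2$ on $[-G,G]$, continued outside by
its tangent lines. This truncation does not change any subdifferential on the
ball of radius $G$. Hence it changes neither the iterates nor the minimizer.
With $S_t=\{i_t,j_t\}$ and $L=c_1M^2G+c_2M$, SGTSVM is an instance of the
following scheme.

\medskip\noindent
\textbf{General scheme.} Let $a_1,\dots,a_m$ be unit vectors and let $L>0$. Let
$\phi_i:\R\to\R$ be convex and $L_i$-Lipschitz, with $L_i\le L$. A
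\emph{sampling sequence} is any sequence of sets $S_t\subseteq\{1,\dots,m\}$
with $\sum_{i\in S_t}L_i\le L$. Put
\[
f_t(u)=\frac12\|u\|^2+\sum_{i\in S_t}\phi_i(a_i^\top u).
\]
A \emph{run} starts at $u_1=0$ and takes a subgradient step of size $1/t$ on
$f_t$. Equivalently,
\begin{equation}\label{eq:run}
tu_{t+1}=(t-1)u_t-\sum_{i\in S_t}g_{t,i}a_i,\qquad
g_{t,i}\in\partial\phi_i(a_i^\top u_t).
\end{equation}
PEGASOS, with or without minibatches, is the case in which all the $\phi_i$ are
hinge losses.

Let $U$ be the span of the $a_i$, and let $d=\dim U$. A \emph{flat} is a
subspace spanned by some of the $a_i$, including $\{0\}$. Our constants are
\begin{gather*}
\delta=\min\{\dist(a_i,F):F\text{ a flat},\ a_i\notin F\}\in(0,1],\\
\Gamma=2(2/\delta)^d,\qquad \Lambda=(1+d/\delta)^d .
\end{gather*}
There are finitely many flats, so $\delta>0$ for every training set. The
constants depend only on the directions $a_i$.

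\subsection{Nonlinear Formation}

Nonlinear SGTSVM replaces $x_i$ by the vector $K(x_i,\tilde X)$ of kernel values
against the training set or a fixed subset $\tilde X$ of it. The iteration is
again \eqref{eq:sgtsvm}, with $z_i=(K(x_i,\tilde X)^\top,1)^\top$. All the
results below apply to it, with $d\le\min\{m,|\tilde X|+1\}$.

\subsection{Analysis}

Fix a sampling sequence, a run, and an arbitrary sequence of vectors
$v_1,v_2,\dots$, called the reference path. It may be a constant point or
another run. We measure the error by
\[
E_T=\max_{1\le t\le T}t\,\|u_{t+1}-v_{t+1}\|.
\]
For $r\ge0$, let $J_{t,i}(r)$ be the closure of
\[
\bigcup\big\{\partial\phi_i(s):\ (t-1)|s-a_i^\top v_t|\le r\big\}.
\]
This is a nonempty compact subinterval of $[-L_i,L_i]$. The set
\[
Z_t(r)=tv_{t+1}-(t-1)v_t+\sum_{i\in S_t}J_{t,i}(r)\,a_i
\]
consists of the possible residuals of the reference path in \eqref{eq:run}, when
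the slopes are taken near $a_i^\top v_t$. Define the \emph{window residual}
\begin{equation}\label{eq:R}
R_T=\inf\Big\{r\ge0:\ \dist\Big(0,\sum_{k=s}^tZ_k(r)\Big)\le r
\text{ for all }1\le s\le t\le T\Big\}.
\end{equation}
It is defined without reference to the run $u_t$. Each window is tested
separately, and may use its own choice of subgradients.

We shall show that $E_T+L$ and $R_T+L$ are comparable. The first two lemmas
bound $E_T$ when one choice of subgradients works for all windows. The next two
construct such a choice.

\begin{lem}\label{lem:cycle}
Let $\alpha\ge0$, $\beta>0$, $y_0=0$ and $y_t=y_{t-1}-\sum_i\lambda_{t,i}a_i$
for $1\le t\le T$. Suppose that $\sum_i|\lambda_{t,i}|\le\beta$, and that
$\lambda_{t,i}\,a_i^\top y_{t-1}\ge0$ whenever $|a_i^\top y_{t-1}|>\alpha$. Then
$\|y_t\|\le(\Gamma-1)(\alpha+\beta)$ for all $t\le T$.
\end{lem}

\begin{proof}
Put $\rho=\alpha+\beta$, $b_0=0$ and $b_{k+1}=(2/\delta)(b_k+\rho)$. Then
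$b_d+\rho=\rho\sum_{k=0}^d(2/\delta)^k\le\Gamma\rho$. Define
\[
V(y)=\max_{F\text{ a flat}}\big(\dist(y,F)^2+b_{\dim F}^2\big).
\]
Since $V(y)\ge\|y\|^2$ and $V(0)=b_d^2$, it suffices to prove
$V(y_t)\le V(y_{t-1})$.

Let $F$ attain the maximum at $y_t$, let $k=\dim F$, and let $q$ be the
component of $y_t$ orthogonal to $F$. Comparison with the flat $\{0\}$ gives
$\|y_t-q\|\le b_k$. Hence
\begin{equation}\label{eq:near}
\|y_{t-1}-q\|\le b_k+\beta.
\end{equation}
If $a_i\notin F$, comparison with the flat $F+\R a_i$ gives
\[
\frac{(a_i^\top q)^2}{\dist(a_i,F)^2}\ge b_{k+1}^2-b_k^2 .
\]
Thus $(a_i^\top q)^2\ge4(b_k+\rho)^2-b_k^2>(b_k+\rho)^2$. By \eqref{eq:near},
the number $a_i^\top y_{t-1}$ has the sign of $a_i^\top q$ and has absolute
value greater than $\alpha$. Therefore $\lambda_{t,i}a_i^\top q\ge0$. If
$a_i\in F$, then $a_i^\top q=0$. It follows that
\[
q^\top y_{t-1}=\|q\|^2+\sum_i\lambda_{t,i}a_i^\top q\ge\|q\|^2 .
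\]
As $q$ is orthogonal to $F$, we get $\dist(y_{t-1},F)\ge\|q\|$. Hence
$V(y_{t-1})\ge\|q\|^2+b_k^2=V(y_t)$.
\end{proof}

\begin{lem}\label{lem:compare}
Let $h_{t,i}\in J_{t,i}(r)$ for $t\le T$ and $i\in S_t$. Suppose that
\[
W_t=tv_{t+1}+\sum_{k=1}^t\sum_{i\in S_k}h_{k,i}a_i
\]
satisfies $\|W_t\|\le B$ for all $t\le T$. Then $E_T\le\Gamma(r+B+2L)$.
\end{lem}

\begin{proof}
Put $y_t=t(u_{t+1}-v_{t+1})+W_t$, so that $y_0=0$. By \eqref{eq:run},
\[
y_t=y_{t-1}-\sum_{i\in S_t}(g_{t,i}-h_{t,i})a_i,\qquad
\sum_{i\in S_t}|g_{t,i}-h_{t,i}|\le2L.
\]
Suppose $i\in S_t$ and $a_i^\top y_{t-1}>r+B$. Then
$(t-1)a_i^\top(u_t-v_t)>r$. So $a_i^\top u_t$ exceeds every $s$ in the
definition of $J_{t,i}(r)$, and monotonicity of $\partial\phi_i$ gives
$g_{t,i}\ge h_{t,i}$. In the same way, $a_i^\top y_{t-1}<-(r+B)$ gives
$g_{t,i}\le h_{t,i}$. Lemma \ref{lem:cycle} applies with $\alpha=r+B$ and
$\beta=2L$. Finally, $E_T\le\max_{t\le T}\|y_t\|+B$.
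\end{proof}

The next lemma writes a vector as a sum in which no $a_i$ sees any cancellation.
Such conformal decompositions are classical \cite{Rock}. We need one whose
coefficients are Lipschitz.

\begin{lem}\label{lem:conf}
There are unit vectors $e_1,\dots,e_P\in U$ and functions
$\gamma_j:U\to[0,\infty)$, with $\gamma_j(0)=0$, such that for all
$\theta,\theta'\in U$:

\noindent
(i) $\theta=\sum_j\gamma_j(\theta)e_j$;

\noindent
(ii) for each $i$, every nonzero number $\gamma_j(\theta)a_i^\top e_j$ has the
sign of $a_i^\top\theta$;

\noindent
(iii) $\sum_j|\gamma_j(\theta)-\gamma_j(\theta')|\le(\Lambda-1)\|\theta-\theta'\|$.
\end{lem}

\begin{proof}
The \emph{pattern} of $\theta$ is the vector of signs, in $\{-1,0,1\}^m$, of the
numbers $a_i^\top\theta$. Fix a pattern taken by a nonzero vector of $U$. The
closure of the set of vectors of $U$ with this pattern is a pointed polyhedral
cone. A unit generator $e$ of an extreme ray of this cone is orthogonal to a
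flat $F$ of dimension $d-1$. Thus $|a_i^\top e|=\dist(a_i,F)$ is either zero or
at least $\delta$. Choose such generators to form a basis of the span of the
cone, add them, and normalize. The resulting unit vector has the given pattern,
and its nonzero inner products with the $a_i$ have absolute value at least
$\delta/d$. Let $e_1,\dots,e_P$ be these vectors, one for each pattern, in any
order.

Starting from $\theta^0=\theta$, define
\begin{equation}\label{eq:greedy}
\gamma_j(\theta)=\min_{i:\,a_i^\top e_j\ne0}
\Big(\frac{a_i^\top\theta^{j-1}}{a_i^\top e_j}\Big)_+,\qquad
\theta^j=\theta^{j-1}-\gamma_j(\theta)e_j .
\end{equation}
As $j$ grows, each $a_i^\top\theta^j$ moves monotonically toward zero without
crossing it, and remains zero once it vanishes. This proves (ii).

If $\gamma_j(\theta)>0$, an index $i$ attaining the minimum has
$a_i^\top\theta^{j-1}\ne0=a_i^\top\theta^j$. The span of those $a_i$ that are
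orthogonal to the current remainder then grows strictly. Hence at most $d$ of
the $\gamma_j(\theta)$ are positive.

Suppose $\theta^P\ne0$. It has the pattern of some $e_j$. Then all the ratios in
\eqref{eq:greedy} were positive at step $j$. That step made $a_i^\top\theta^j=0$
for some $i$ with $a_i^\top e_j\ne0$. Thus $a_i^\top\theta^P=0$, a
contradiction. This proves (i).

The $\gamma_j$ are continuous and piecewise linear. By subdividing the segment
$[\theta,\theta']$, it suffices to prove (iii) when all of them are affine on
it. A nonnegative affine function that vanishes at the midpoint vanishes on the
whole segment. So at most $d$ of the $\gamma_j$ are not identically zero there.
Put $\kappa=d/\delta$. By \eqref{eq:greedy},
\[
|\gamma_j(\theta)-\gamma_j(\theta')|\le\kappa\,\|\theta^{j-1}-(\theta')^{j-1}\| .
\]
The distance between the two remainders grows by a factor of at most $1+\kappa$
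at each of these at most $d$ steps, and is unchanged at the others. The sum in
(iii) is therefore at most
$\sum_{l=0}^{d-1}\kappa(1+\kappa)^l\|\theta-\theta'\|=(\Lambda-1)\|\theta-\theta'\|$.
\end{proof}

\begin{lem}\label{lem:select}
For $1\le k\le T$, let $Z_k=q_k+\sum_iJ_{k,i}a_i$, where the $q_k$ are vectors
and the $J_{k,i}$ are nonempty compact intervals. Suppose that
\[
\dist\Big(0,\sum_{k=s}^tZ_k\Big)\le r\qquad(1\le s\le t\le T).
\]
Then there are $\zeta_k\in Z_k$ with $\|\sum_{k=1}^t\zeta_k\|\le\Lambda r$ for
all $t\le T$.
\end{lem}

\begin{proof}
The component of $\sum_{k\le t}\zeta_k$ orthogonal to $U$ does not depend on the
choice, and has norm at most $r$. Projection onto $U$ preserves the hypothesis.
So it suffices to obtain the bound $(\Lambda-1)r$ when all $Z_k\subseteq U$.

Put
\[
\sigma_k(\theta)=\min_{\zeta\in Z_k}\theta^\top\zeta
=\theta^\top q_k+\sum_i\min_{h\in J_{k,i}}h\,a_i^\top\theta .
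\]
The minimax theorem for a bilinear function on compact convex sets gives
\begin{equation}\label{eq:dual}
\min_{\zeta_k\in Z_k}\ \max_{t\le T}\Big\|\sum_{k\le t}\zeta_k\Big\|
=\max_{\xi_t\in U,\ \sum_t\|\xi_t\|\le1}\ \sum_{k=1}^T\sigma_k(\theta_k),
\qquad\theta_k=\sum_{t=k}^T\xi_t .
\end{equation}
Fix such $\xi_t$, and put $\theta_{T+1}=0$. The function
$s\mapsto\min_{h\in J_{k,i}}hs$ is linear on each of the half-lines $s\ge0$ and
$s\le0$. Hence Lemma \ref{lem:conf}(i) and (ii) give
\[
\sigma_k(\theta_k)=\sum_j\gamma_j(\theta_k)\sigma_k(e_j).
\]

Fix $j$ and $\tau\ge0$. Split $\{k\le T:\gamma_j(\theta_k)>\tau\}$ into maximal
windows. Their number equals the number of $k\le T$ with
$\gamma_j(\theta_k)>\tau\ge\gamma_j(\theta_{k+1})$. Since $\|e_j\|=1$, the
hypothesis shows that the sum of $\sigma_k(e_j)$ over each window is at most
$r$. Integrating over $\tau$, we obtain
\[
\sum_{k=1}^T\gamma_j(\theta_k)\sigma_k(e_j)
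\le r\sum_{k=1}^T\big(\gamma_j(\theta_k)-\gamma_j(\theta_{k+1})\big)_+ .
\]
Sum over $j$ and use Lemma \ref{lem:conf}(iii). This gives
\[
\sum_k\sigma_k(\theta_k)\le(\Lambda-1)r\sum_k\|\xi_k\|\le(\Lambda-1)r,
\]
and \eqref{eq:dual} completes the proof.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every sampling sequence, every run, every reference path and every $T\ge1$,
\begin{equation}\label{eq:main}
\frac12R_T\ \le\ \max_{1\le t\le T}t\,\|u_{t+1}-v_{t+1}\|\ \le\
\Gamma(\Lambda+1)R_T+2\Gamma L .
\end{equation}
In particular, for every nondecreasing function $\psi\ge1$, we have
$\|u_{T+1}-v_{T+1}\|=O(\psi(T)/T)$ if and only if $R_T=O(\psi(T))$.
\end{thm}

\begin{proof}
For $k\le T$ we have $(k-1)\|u_k-v_k\|\le E_T$, so $g_{k,i}\in J_{k,i}(2E_T)$.
Summing \eqref{eq:run} shows that $\sum_{k=s}^tZ_k(2E_T)$ contains
\begin{equation}\label{eq:tele}
(s-1)(u_s-v_s)-t(u_{t+1}-v_{t+1}).
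\end{equation}
This vector has norm at most $2E_T$. Hence $R_T\le2E_T$.

Conversely, let $r$ satisfy the condition in \eqref{eq:R}. Apply Lemma
\ref{lem:select} to the sets $Z_k(r)$, using the interval $\{0\}$ for
$i\notin S_k$. The terms $kv_{k+1}-(k-1)v_k$ telescope. We thus obtain
$h_{k,i}\in J_{k,i}(r)$ that satisfy the hypothesis of Lemma \ref{lem:compare}
with $B=\Lambda r$. Hence $E_T\le\Gamma((\Lambda+1)r+2L)$. Taking the infimum
over $r$ proves \eqref{eq:main}.

The last assertion follows because, for nondecreasing $\psi$, the stated error
bound is equivalent to $E_T=O(\psi(T))$.
\end{proof}

For a constant reference path $v_t=v$ there is a simpler residual,
\[
D_T(v)=\max_{1\le s\le t\le T}\dist\Big(0,\sum_{k=s}^t\partial f_k(v)\Big).
\]
It measures how far $v$ is from being optimal for each window of samples. The
following theorem corrects and sharpens \cite[Theorem 3.1]{SGTSVM}. For SGTSVM
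only points with $\|v\|\le G$ can be limits, and at these points the truncation
does not affect $D_T(v)$.

\begin{thm}\label{thm:crit}
For every sampling sequence, every run and every point $v$, the following hold.

\noindent
(i) $\|u_{T+1}-v\|\le\Gamma\big((\Lambda+1)D_T(v)+2L\big)/T$ for all $T\ge1$.

\noindent
(ii) $u_T\to v$ if and only if $D_T(v)=o(T)$.

\noindent
(iii) For SGTSVM and $0<\alpha<1$, we have $\|u_T-v\|=O(T^{-\alpha})$ if and
only if $D_T(v)=O(T^{1-\alpha})$. For PEGASOS this holds for $0<\alpha\le1$.
\end{thm}

\begin{proof}
For the constant path, $\partial f_k(v)\subseteq Z_k(r)$ for all $r\ge0$. Thus
$R_T\le D_T(v)$. Theorem \ref{thm:main} gives (i), and with it the sufficiency
in (ii) and (iii).

For necessity, put
$\varepsilon_k=\sum_{i\in S_k}\dist(g_{k,i},\partial\phi_i(a_i^\top v))$. The
vector \eqref{eq:tele} equals $\sum_{k=s}^t(v+\sum_{i\in S_k}g_{k,i}a_i)$.
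Therefore
\begin{equation}\label{eq:nec}
D_T(v)\le2E_T+\sum_{k=1}^T\varepsilon_k .
\end{equation}
If $u_k\to v$, then $E_T=o(T)$. Also $\varepsilon_k\to0$, since each
$\partial\phi_i$ is bounded and has a closed graph. This proves (ii).

For a hinge loss, the subdifferential at every point sufficiently near
$a_i^\top v$ is contained in $\partial\phi_i(a_i^\top v)$. So if $u_k\to v$,
then for large $k$ we have $\varepsilon_k\le c_1M^2\|u_k-v\|$ for SGTSVM, and
$\varepsilon_k=0$ for PEGASOS. Now (iii) follows from \eqref{eq:nec}.
\end{proof}

Next we compare the iterates with the solution of the batch problem. Given
weights $p_i\ge0$, let $u^p$ minimize
$\frac12\|u\|^2+\sum_ip_i\phi_i(a_i^\top u)$. Let $N_i(t)$ be the number of
$k\le t$ with $i\in S_k$, and put
\[
\Delta_T=\max_{t\le T}\sum_{i=1}^m|N_i(t)-tp_i| .
\]
We say that SGTSVM \emph{samples in passes} if $(i_t)$ is a concatenation of
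permutations of $I_1$ and $(j_t)$ is a concatenation of permutations of $I_2$.
The permutations may be fixed, random, or chosen by an adversary who sees the
iterates. The class sizes need not be equal.

\begin{cor}\label{cor:rate}
Every run of the general scheme satisfies
\begin{equation}\label{eq:disc}
\|u_{T+1}-u^p\|\le\frac{\Gamma L(\Delta_T+2)}{T}.
\end{equation}
If SGTSVM samples in passes, then for all $T\ge1$,
\[
\|u_{T+1}-u^*\|\le\frac{\Gamma L(m+4)}{2T},\qquad
f(u_{T+1})-f(u^*)\le\frac{\Gamma L(G+L)(m+4)}{2T}.
\]
\end{cor}

\begin{proof}
By optimality there are $h_i\in\partial\phi_i(a_i^\top u^p)$ with
$u^p+\sum_ip_ih_ia_i=0$. Use Lemma \ref{lem:compare} with $v_t=u^p$,
$h_{t,i}=h_i$ and $r=0$. Here
\begin{equation}\label{eq:W}
W_t=\sum_i(N_i(t)-tp_i)h_ia_i,\qquad\|W_t\|\le L\Delta_T ,
\end{equation}
and \eqref{eq:disc} follows.

For SGTSVM take $p_i=1/m_1$ on $I_1$ and $p_i=1/m_2$ on $I_2$, so that
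$u^p=u^*$. After $l$ draws of the current pass, the first class contributes
$2l(1-l/m_1)\le m_1/2$ to the sum defining $\Delta_T$. The second class likewise
contributes at most $m_2/2$. Thus $\Delta_T\le m/2$. Finally, $f$ is
$(G+L)$-Lipschitz on the ball of radius $G$.
\end{proof}

The corollaries of \cite{SGTSVM} ask for equal counts only at the final time.
Section \ref{sec:toy} shows that this weaker condition does not force the error
to vanish.

For bounded $\Delta_T$, the error remains of the order of a single step under
other schedules as well, such as $\eta_t=t^{-\alpha}$ with $0<\alpha\le1$, or
$\eta_t=2/(t+1)$.

\begin{cor}\label{cor:steps}
In the general scheme, replace the step $1/t$ by $\eta_t$, where $\eta_1=1$,
$0<\eta_t<1$ for $t\ge2$, and $1/\eta_{t+1}\le1+1/\eta_t$. Then
\[
\|u_{T+1}-u^p\|\le2\Gamma L(\Delta_T+1)\,\eta_T .
\]
If $\eta_t\to0$, this applies to SGTSVM, with a radius $G$ that also depends on
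the steps.
\end{cor}

\begin{proof}
Put $\Omega_0=0$, $\Omega_t=\prod_{k=2}^t(1-\eta_k)^{-1}$ for $t\ge1$, and
$\omega_t=\Omega_t-\Omega_{t-1}=\eta_t\Omega_t$. The hypothesis says that
$\omega_t$ is nondecreasing. With $h_i$ and $W_t$ as in \eqref{eq:W}, let
$\widetilde W_t=\sum_{k\le t}\omega_k(W_k-W_{k-1})$. Summation by parts gives
$\|\widetilde W_t\|\le2\omega_TL\Delta_T$ for $t\le T$. The vectors
$y_t=\Omega_t(u_{t+1}-u^p)+\widetilde W_t$ satisfy $y_0=0$ and
\[
y_t=y_{t-1}-\omega_t\sum_{i\in S_t}(g_{t,i}-h_i)a_i .
\]
By monotonicity of $\partial\phi_i$, as in Lemma \ref{lem:compare}, we may apply
Lemma \ref{lem:cycle} with $\alpha=2\omega_TL\Delta_T$ and $\beta=2\omega_TL$.
Hence $\Omega_T\|u_{T+1}-u^p\|\le\Gamma(\alpha+\beta)$, which is the claim.

For SGTSVM, once $\eta_t(1+c_1M^2)\le1$ we have
$\|u_{t+1}\|\le(1-\eta_t)\|u_t\|+\eta_tc_2M$. So the iterates lie in a ball of
some radius $G\ge c_2M$ that does not depend on the sampling, and we truncate at
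this radius.
\end{proof}

Finally, taking a second run as the reference path makes the insensitivity of
SGTSVM quantitative. The steps are again $1/t$, and neither run needs to
converge.

\begin{cor}\label{cor:ins}
Let $u_t$ and $u'_t$ be runs with sampling sequences $S_t$ and $S'_t$. Let $\pi$
be a permutation of $\{1,\dots,T\}$ with $|\pi(t)-t|\le\ell$ for all $t$.
Suppose that $S_t=S'_{\pi(t)}$ for all but at most $\nu$ values of $t\le T$.
Then
\[
\|u_{T+1}-u'_{T+1}\|\le\frac{2\Gamma L(2\ell+\nu+1)}{T}.
\]
\end{cor}

\begin{proof}
Take $v_t=u'_t$, and put $H_t=\sum_{i\in S'_t}g'_{t,i}a_i$. Then $\|H_t\|\le L$,
$tu'_{t+1}=-\sum_{k\le t}H_k$, and $\|u'_t\|\le L$. For $\tau=\pi(t)$,
\[
(t-1)\|u'_\tau-u'_t\|\le\|(\tau-1)u'_\tau-(t-1)u'_t\|+|t-\tau|\,\|u'_\tau\|
\le2L\ell .
\]
When $S_t=S'_{\pi(t)}$, we may therefore choose
$h_{t,i}=g'_{\pi(t),i}\in J_{t,i}(2L\ell)$. At the other times choose any
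elements of these intervals. The vector $W_t$ of Lemma \ref{lem:compare} is
within $2L\nu$ of $\sum_{k\le t}(H_{\pi(k)}-H_k)$. At most $2\ell$ of the
vectors $H_k$ remain in this sum after cancellation. Apply the lemma with
$r=2L\ell$ and $B=2L(\ell+\nu)$.
\end{proof}

\section{Examples}

The examples below use the iteration \eqref{eq:sgtsvm} with $c_1=c_2=1$, and
with $\chi_t=0$ at a tie, as in \cite{SGTSVM}.

\subsection{The role of windows}\label{sec:toy}

Let $n=1$. The positive samples are $A=-1$ and $B=1$, and the negative sample is
$1$. Put $z=(1,1)^\top$ and $v=-z/2$. Then
\[
\partial f_t(v)=[-\tfrac12,\tfrac12]\,z\ \text{ if $A$ is drawn},\qquad
\partial f_t(v)=[-\tfrac32,-\tfrac12]\,z\ \text{ if $B$ is drawn}.
\]
Hence $v=u^*$. A window with $n_A$ draws of $A$ and $n_B$ draws of $B$ has
residual $(n_B-n_A)_+/\sqrt2$.

If $B$ is never drawn twice in a row, then $D_T(v)\le1/\sqrt2$. Theorem
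\ref{thm:crit}(i) gives $\|u_T-u^*\|=O(1/T)$, although the frequency of $B$ may
oscillate between $0$ and $1/2$. The discrepancy bound \eqref{eq:disc} does not
even give convergence for such a sequence.

Now take the order $AB\,A^2B^2\,A^4B^4\cdots$. Every initial window has
$n_A\ge n_B$, so $v$ minimizes $\sum_{k\le T}f_k$ for every $T$. By strong
convexity, $D_T(v')\ge T\|v'-v\|$ for every $v'$. At the end of each block of
$B$'s we also have $D_T(v)\ge T/(4\sqrt2)$. By Theorem \ref{thm:crit}(ii), the
iterates have no limit. So initial windows alone do not suffice in our theorems,
and \cite[Theorem 3.1]{SGTSVM} does not hold for every sampling sequence. The
proof given there applies the absolute convergence test to sums whose terms
depend on the upper limit of summation.

Lastly, take the order $A^kB^k$, which has equal counts at $T=2k$. The iterates
have the form $u_t=-\beta_tz$, and $\chi_t=1$ exactly when $\beta_t<1/2$. In the
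first half, $t\beta_{t+1}=(t-1)\beta_t+\chi_t$, so $t\beta_{t+1}\le(t+1)/2$ by
induction. In the second half,
\[
\beta_{t+1}-\tfrac13\le(1-3/t)(\beta_t-\tfrac13).
\]
Since $\prod_{t=k+1}^{2k}(1-3/t)\to1/8$, we get
$\limsup_k\beta_{2k+1}\le17/48<1/2$. The error does not tend to zero.

\subsection{Sharpness of the rate}\label{sec:sharp}

Remove $B$ from the training set above. There is now only one sampling sequence,
and still $u^*=-z/2$. The number $T\beta_{T+1}$ is an integer, so
$|\beta_{T+1}-\frac12|\ge1/(2T)$ for odd $T$. Moreover,
\[
f(-\beta z)-f(u^*)=(\beta-\tfrac12)^2+|\beta-\tfrac12| .
\]
Thus neither $O(1/T)$ bound in Corollary \ref{cor:rate} can be replaced by
$o(1/T)$. Here $R_T=0$ for the constant path $u^*$, so an additive term is also
needed in \eqref{eq:main}.

The constant in Corollary \ref{cor:rate} cannot be bounded in terms of $n$, $m$,
$M$, $c_1$ and $c_2$ alone. Fix $k\ge1$, and put $\varepsilon=1/\sqrt k$ and
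$T=2k+2$. In the plane, take the positive sample $(0,-1)$ and the negative
samples $(0,1)$ and $(\varepsilon,1)$. Draw the latter alternately, starting
with $(0,1)$. Their augmented vectors $z'=(0,1,1)^\top$ and
$z''=(\varepsilon,1,1)^\top$ are orthogonal to $(0,-1,1)^\top$, so the quadratic
loss never acts. Both hinge arguments vanish at $-z'/2$. Choosing the hinge
slopes $1$ and $0$ shows that $u^*=-z'/2$.

We claim that
\[
(2j+2)u_{2j+3}=-z'-jz''\qquad(0\le j\le k).
\]
This holds for $j=0$, because $\chi_1=1$ and $\chi_2=0$. Suppose it holds for
some $j<k$. At step $2j+3$ the hinge argument is zero, so $\chi_{2j+3}=0$. At
step $2j+4$ it is $(1-j\varepsilon^2)/(2j+3)>0$, so $\chi_{2j+4}=1$. This proves
the claim. Comparing first coordinates at $j=k$ gives
\[
\|u_{T+1}-u^*\|\ge\frac{\sqrt k}{T}\ge\frac1{2\sqrt T}.
\]
So even for three bounded samples in the plane, any bound for sampling in passes
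that beats the order $1/\sqrt T$ must involve a geometric quantity such as
$\delta$.

\section{Conclusion}

For every sampling sequence, the maximal rescaled error of SGTSVM is determined
up to constants by its window residual. This identifies the sequences for which
the method converges. The same analysis gives the optimal distance $O(1/T)$ to
the TWSVM solution for sampling in passes, and bounds the effect of changing the
draws. The proofs use only convexity, bounded slopes and the finiteness of the
set of sample directions, so they also cover PEGASOS and the kernel versions. We
have not optimized $\Gamma$ and $\Lambda$. It would be useful to find conditions
on the data under which they can be replaced by constants polynomial in the
dimension.

\end{document}
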